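\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the Kl{\o}ve--Luo bound on the probability of undetected error for linear codes of full support}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Kl{\o}ve and Luo determined the largest probability of undetected error of an $[n,k;q]$ code of full support on the $q$-ary symmetric channel with symbol error probability $p\le (q-1)/q$, and they found the codes that attain it. This note derives both results from one sum of squares, obtained by copying a column of a generator matrix over another. The proof uses no duality, no induction, and no counting of words of a given weight. It also shows that the bound for codes of full support holds for all $p\in[0,1]$.
\end{abstract}

\section*{The bound on $P_{\rm ue}(C,p)$ for codes of full support}

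Fix integers $n\ge k\ge 1$ and a finite field $F_q$. By an $[n,k;q]$ code we mean a $k$-dimensional subspace $C$ of $F_q^n$. Its weight distribution function is
\[A_C(z)=\sum_{\mathbf{c}\in C}z^{w(\mathbf{c})},\]
where $w$ is the Hamming weight. Two codes are \emph{equivalent} if one arises from the other by permuting the positions and multiplying them by non-zero scalars. These operations do not change $A_C(z)$.

The $q$-ary symmetric channel adds a given error vector of weight $i$ with probability $(p/(q-1))^i(1-p)^{n-i}$. The error goes undetected exactly when this vector is a non-zero codeword. For $0\le p<1$, the probability of undetected error is therefore
\begin{equation}
\label{pue}
P_{\rm ue}(C,p)=(1-p)^n\{A_C(z)-1\},
\end{equation}
where $z=p/((q-1)(1-p))$. For arbitrary linear codes there is the following bound \cite[Theorem 2.51]{K}, which we quote only for comparison.

\begin{theorem}
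\label{general}
For $0\le p\le (q-1)/q$, every $[n,k;q]$ code $C$ satisfies
\[P_{\rm ue}(C,p)\le (1-p)^{n-k}-(1-p)^n.\]
\end{theorem}

This bound is attained by appending $n-k$ zeros to each message. To exclude such codes, one asks for \emph{full support}, which means that a generator matrix has no zero column. An example is the code $D_{n,k,\mathbf{v}}$ with generator matrix
\[\left[\,I_k\;\middle|\;\begin{matrix}\mathbf{v}\\ 0_{(k-1)\times(n-k)}\end{matrix}\,\right].\]
Here and below, $\mathbf{v}$ denotes a row vector with no zero entry. For $n=k$ it is empty, and the code is $F_q^k$.

Kl{\o}ve and Luo \cite[Theorem 2]{KL} proved the next theorem in the range $0\le p\le (q-1)/q$. Our purpose is to give a simpler proof, which also covers the remaining values of $p$.

\begin{theorem}
\label{main}
For $0\le p\le 1$, every $[n,k;q]$ code $C$ of full support satisfies
\begin{align}
P_{\rm ue}(C,p)\le{}& (1-p)^{n-k+1}+(q-1)^{k-n}p^{n-k+1}\nonumber\\
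&-(1-p)^n. \label{bound}
\end{align}
Each $D_{n,k,\mathbf{v}}$ gives equality for all $p$. Conversely, if $C$ has full support and gives equality for a single $p\in(0,1)$ with $p\ne(q-1)/q$, then $C$ is equivalent to some $D_{n,k,\mathbf{v}}$.
\end{theorem}

The restriction on $p$ in the last statement is needed. Every code gives equality at $p=0$ and at $p=(q-1)/q$, and every binary code containing the all-one vector does so at $p=1$.

\section*{Proof of Theorem \ref{main}}

In $D_{n,k,\mathbf{v}}$, a non-zero first message symbol contributes $n-k+1$ to the weight, and any other non-zero message symbol contributes $1$. So, whatever $\mathbf{v}$ is, the weight distribution function of this code is
\[h(z)=(1+(q-1)z)^{k-1}(1+(q-1)z^{n-k+1}).\]

In (\ref{pue}) we have $1+(q-1)z=1/(1-p)$, and hence $(1-p)^n\{h(z)-1\}$ is the right-hand side of (\ref{bound}). The values $p\in(0,1)$ with $p\ne(q-1)/q$ correspond to the values $z>0$ with $z\ne1$. Both sides of (\ref{bound}) are continuous in $p$, which takes care of the other three values of $p$. Thus it suffices to prove the following.

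\begin{theorem}
\label{max}
Fix $z>0$ with $z\ne 1$. If $C$ maximizes $A_C(z)$ among the finitely many $[n,k;q]$ codes of full support, then $C$ is equivalent to some $D_{n,k,\mathbf{v}}$. In particular, the maximum is $h(z)$.
\end{theorem}

\begin{IEEEproof}
For $n=k$ there is only one code, so let $n>k$. After a permutation of the positions, $C$ has a generator matrix $G=[I_k|Q]$, and $Q\ne0$ by full support. Reordering the rows and the first $k$ columns in the same way, we may assume that the first row of $Q$ is non-zero.

Fix a position $j>k$. Form $G'$ from $G$ by overwriting column $j$ with column $1$, and form $G''$ from $G$ by overwriting column $1$ with column $j$. Both matrices have rank $k$. Indeed, $G'$ contains $I_k$, while $G''$ contains the last $k-1$ columns of $I_k$ and a column of $Q$ with non-zero top entry. Neither matrix has a zero column. Hence they generate $[n,k;q]$ codes $C'$ and $C''$ of full support.

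For $\mathbf{x}\in F_q^k$, let $a,b\in\{0,1\}$ be the weights of the symbols of $\mathbf{x}G$ in positions $1$ and $j$, and let $s$ be the weight of the rest of $\mathbf{x}G$. (All three depend on $\mathbf{x}$.) The words $\mathbf{x}G$, $\mathbf{x}G'$, and $\mathbf{x}G''$ have weights $s+a+b$, $s+2a$, and $s+2b$. Since $A_C(z)$ is maximal,
\begin{equation}
\label{square}
0\ge A_{C'}(z)+A_{C''}(z)-2A_C(z)=\sum_{\mathbf{x}}z^s(z^a-z^b)^2.
\end{equation}
As $z>0$ and $z\ne1$, this forces $a=b$ for every $\mathbf{x}$. Letting $\mathbf{x}G$ run through the rows of $G$, we see that column $j$ is non-zero exactly where column $1$ is, namely in the top entry. This holds for every $j>k$, and so $C=D_{n,k,\mathbf{v}}$, where $\mathbf{v}$ is the first row of $Q$.
\end{IEEEproof}

This completes the proof of Theorem \ref{main}.

\section*{On the earlier proof}

The proof in \cite{KL} first passes to the dual code, which has minimum distance at least 2. For each $j$ it bounds the number of dual words of weight at most $j$, by counting the solutions without zero entries of a linear system. The count involves a recurrence, a distinction by the rank of the system, and an exceptional binary case. The result is then compared with the partial sums of the weight distribution of the extremal dual code.

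The identity in (\ref{square}) makes these steps unnecessary, and we do not reprove the inequalities for partial sums. The dual form of the bound \cite[Theorem 4]{KL} now becomes a consequence.

\begin{theorem}
\label{dual}
Let $C$ be an $[n,k;q]$ code of minimum distance at least 2. For $0\le z\le1$,
\[A_C(z)\le\frac1q\left\{(1+(q-1)z)^{k+1}+(q-1)(1-z)^{k+1}\right\}.\]
For any fixed $z\in(0,1)$, equality holds exactly when $C$ is equivalent to a code generated by $[I_k|\mathbf{v}^t|0_{k\times(n-k-1)}]$, where $\mathbf{v}\in F_q^k$ has no zero entry.
\end{theorem}

\begin{IEEEproof}
By continuity we may assume that $0<z<1$. Since $C$ contains no unit vector, $n>k$ and $C^\perp$ is an $[n,n-k;q]$ code of full support. Put $u=1+(q-1)z$ and $y=(1-z)/u$. Then $0<y<1$ and $1+(q-1)y=q/u$. The MacWilliams identity \cite[Chapter 5]{MS} states that
\[A_C(z)=q^{k-n}u^nA_{C^\perp}(y).\]
Applying Theorem \ref{max} in dimension $n-k$, we get
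\begin{align*}
A_C(z)&\le q^{k-n}u^n(q/u)^{n-k-1}\left(1+(q-1)y^{k+1}\right)\\
&=\frac1q\left\{u^{k+1}+(q-1)(1-z)^{k+1}\right\},
\end{align*}
with equality exactly when $C^\perp$ is equivalent to some $D_{n,n-k,\mathbf{v}}$. The dual of the latter code is generated by $[-\mathbf{v}^t|0_{k\times(n-k-1)}|I_k]$, and so it is equivalent to the code in the statement.
\end{IEEEproof}

There are related results for matroids. Greene \cite{G} showed that $A_C(z)$ is determined by the Tutte polynomial of the matroid of $C$, and Cho and Oxley \cite[Lemma 4]{CO} give a counterpart of Theorem \ref{general} for that polynomial. Closer to Theorem \ref{max} is a result of Panzer \cite[Lemma 12]{P} on a different quantity, the sum of $k-{\rm rank}(S)$ over all subsets $S$ of a given size. Among loopless matroids of rank $k$ on $n$ elements, this sum too is maximized by the matroid of $D_{n,k,\mathbf{v}}$. Panzer argues by induction, using deletion and contraction together with a bound for unrestricted matroids and its case of equality. The proof of Theorem \ref{max} needs no such recurrence or preliminary bound, because it only compares codes of full support with the same length and dimension.

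\section*{Acknowledgement}

The bound for $p\le(q-1)/q$, the extremal codes, the reformulation in terms of $A_C(z)$, and Theorem \ref{dual} are due to Kl{\o}ve and Luo \cite{KL}. The idea of replacing one element of an extremal object by a copy of another comes from Zykov's symmetrization proof of Tur\'an's theorem \cite{Z}. Here it is applied to columns in place of vertices.

\begin{thebibliography}{9}

\bibitem{K}
T. Kl{\o}ve, \emph{Codes for Error Detection}, World Scientific, 2007.

\bibitem{KL}
T. Kl{\o}ve and J. Luo, ``The best possible upper bound on the probability of undetected error for linear codes of full support,'' arXiv:1102.2350, 2011.

\bibitem{MS}
F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{G}
C. Greene, ``Weight enumeration and the geometry of linear codes,'' \emph{Studies in Applied Mathematics}, vol. 55, pp. 119--128, 1976.

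\bibitem{CO}
C. Cho and J. Oxley, ``Weak maps and the Tutte polynomial,'' arXiv:2501.15606, 2025.

\bibitem{P}
E. Panzer, ``The Tutte polynomial determines the linear coefficient of the Ehrhart polynomial,'' arXiv:2608.28585, 2026.

\bibitem{Z}
A. A. Zykov, ``On some properties of linear complexes'' (in Russian), \emph{Mat. Sbornik N.S.}, vol. 24(66), pp. 163--188, 1949.

\end{thebibliography}

\end{document}
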